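\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\nnz}{\operatorname{nnz}}

\begin{document}

\title{Identifying Random Regular Networks with Hidden States\\ from $\tilde O(\sqrt n)$ Sensors and Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a sparse linear system in which only $m$ of the $n$ states are actuated and only $p$ are measured, so that the coordinates in which the system is sparse must be found from data. The interaction graph is an unknown, uniformly random $k$-regular graph, directed or undirected, with fixed $k\geq 10$. The coupling weights are bounded, independent across edges, and have bounded densities. We show that if $mp$ exceeds a constant multiple of $n\log^6 n$, then a polynomial-time estimator recovers, with high probability, the entire graph and all weights up to the unavoidable relabeling and rescaling of the hidden states. It uses polynomially many noisy trajectories of length $O(\log n)$ and needs neither stability nor well-conditioned Gramians. Conversely, if $mp=o(n/\log n)$ and the system is strictly contractive and free of process noise, then every procedure needs superpolynomial input energy to recover the graph from noisy outputs. For these networks, the threshold for efficient identification is therefore $mp\approx n$, up to logarithmic factors. When the nonzero entries have a joint density and no state is both actuated and measured, the model being recovered has the fewest nonzero entries among all realizations of the transfer matrix.
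\end{abstract}

\section{Introduction}
Large physical, biological, and engineered systems are made of many components, each of which interacts with only a few others. An experimenter can usually excite and record only a small fraction of these components. The object of interest is nevertheless the whole network of interactions, since it explains the behavior of the system and dictates the structure of a distributed controller.

When all states are measured, sparsity is known to make identification much easier. Under incoherence and conditioning assumptions, regularized least squares finds the network from a number of samples that is logarithmic in the dimension~\cite{BIM,FS,FMS}. In motivating their estimator, Fattahi and Sojoudi~\cite[Section II]{FS} observe that a system has many state-space models, and ask whether the \emph{sparsest} one can be estimated from data. Their guarantees apply when the measured coordinates are already the sparse ones. When most states are hidden, these coordinates have to be discovered, and the problem is no longer a regression.

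The general theory of partially observed systems does not supply such coordinates. Markov parameters can be learned efficiently~\cite{OO,Fat}, but the known conversions to a state-space model return an arbitrary basis and require well-conditioned Hankel, controllability, or observability matrices~\cite{OO,BLMY}. Sun, Li, and Mo~\cite{SLM} show, for systems with real poles, that these matrices are severely ill-conditioned once the number of states $n$ is much larger than the number of inputs $m$ or outputs $p$. Work on network identification shows that a transfer matrix does not determine the network without prior information~\cite{GW}. Positive results are available when the sparsity pattern is given~\cite{HGB,DL}, when the network is a tree~\cite{TDCS}, and, for static graphical models, when the girth is large compared with the distance from hidden to observed nodes~\cite{AV}.

In this work, we answer the question of~\cite{FS} for almost all $k$-regular networks with fixed $k\geq10$, assuming that the weights are bounded, independent across edges, and have bounded densities. We construct a polynomial-time estimator that recovers every hidden state, every edge, and every weight (up to relabeling and rescaling of the hidden states) from polynomially many noisy trajectories, provided that $mp$ is at least a constant times $n\log^6n$. In particular, $O(\sqrt n\log^3n)$ sensors and as many actuators are enough. If the nonzero entries have a joint density and the sensors and actuators sit at different states, the model being recovered is a sparsest realization.

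We also prove that the product $mp$ cannot be reduced by more than logarithmic factors. For strictly contractive systems whose only noise is in the measurements, any procedure that finds the graph needs superpolynomial input energy when $mp=o(n/\log n)$, even with adaptive inputs and unlimited computation. The ratio $n/(mp)$ has appeared in a Cram\'er--Rao bound for unbiased estimation of the poles of unstructured systems~\cite{SLM}. Our two bounds show that it governs the identification of random sparse networks as well.

The closest earlier work is that of Anandkumar, Hassidim, and Kelner~\cite{AHK}, who reconstruct sparse Erd\H{o}s--R\'enyi graphs from additive measurements along paths between a few participating nodes. They obtain a sublinear edit distance from shortest paths with roughly $n^{5/6}$ participants. They obtain consistent recovery with roughly $n^{11/12}$ participants when second shortest paths are also measured, and they show that roughly $\sqrt n$ participants are necessary. Their model allows irregular degrees and needs only polylogarithmically many samples, so the two settings are not formally comparable. We borrow their idea of applying the quartet tests of phylogenetics to a graph with cycles. To reach exact recovery at the exponent $1/2$, we must use paths almost as long as the diameter, and at that scale the graph no longer resembles a tree. We therefore use a determinantal quartet test that is valid in every graph, based on the classical relation between minors and disjoint paths~\cite{Lind,GV} as it is used in~\cite{STD}. The main new step is to locate a hidden state along a path by \emph{counting} the quartets that pass this test.

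\vspace{2mm}
{\bf Notations:} For a matrix $M$, we write $\|M\|_2$ for the operator norm, $\|M\|_\infty$ for the largest absolute value of an entry, and $\nnz(M)$ for the number of nonzero entries. Letters with a time argument, such as $u[t]$, are signals, and the same letters without one are vertices. The directed distance from $x$ to $y$ is $\delta(x,y)$, and a \emph{geodesic} is a shortest directed path. Asymptotic notation refers to $n\to\infty$, and $\tilde O$ hides powers of $\log n$. Constants may depend on the fixed parameters $k,a_{\max},\phi,\sigma_w,\sigma_\nu,\rho$ introduced below.

\section{Problem Formulation}
The system to be identified is
\begin{subequations}\label{sys}
\begin{align}
x[t+1]&=Ax[t]+Bu[t]+w[t],\qquad x[0]=0,\\
y[t]&=Cx[t]+\nu[t],
\end{align}
\end{subequations}
where $A\in\mathbb R^{n\times n}$. The noises $w[t]\sim N(0,\sigma_w^2I)$ and $\nu[t]\sim N(0,\sigma_\nu^2I)$ are independent of each other, across time, and of $A$. The matrix $B$ consists of the columns of the identity indexed by a set $\cI$ of $m$ \emph{actuators}, and $C$ consists of the rows indexed by a set $\cO$ of $p$ \emph{sensors}. These sets may overlap. The remaining states are \emph{hidden}.

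The graph $G$ of the system has an arc $u\to v$, with weight $A_{vu}$, whenever $u\neq v$ and $A_{vu}\neq0$. We assume that $G$ is \emph{$k$-regular}: all in-degrees and out-degrees equal $k$. Two models are treated together:
\begin{itemize}
\item In the \emph{directed model}, each arc is an edge. A \emph{route} is any directed walk, and $q=k$.
\item In the \emph{undirected model}, $nk$ is even, each arc comes with its reverse, and the two form one edge. A \emph{route} is a walk that never reverses its last step, and $q=k-1$.
\end{itemize}
In both models, $\kappa_s=kq^{s-1}$ routes of length $s\geq1$ start at each vertex, and equally many end there.

Relabeling or rescaling the hidden states does not change the transfer matrix. The following is therefore the natural goal.

\begin{definition}
{\rm An estimator achieves \emph{$\varepsilon$-recovery} if it returns a graph $\hat G$, a position in $\hat G$ for each actuator and sensor, and a matrix $\hat A$ supported on the arcs of $\hat G$ and the diagonal, with the following property. After the vertices of $\hat G$ are relabeled, $\hat G=G$, all positions are correct, and
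\begin{equation}
\|D\hat AD^{-1}-A\|_\infty\leq\varepsilon
\end{equation}
for an invertible diagonal matrix $D$ with $D_{vv}=1$ for all $v\in\cI\cup\cO$.}
\end{definition}

As in~\cite{FS}, the data are $d$ independent trajectories of length $T$, driven by independent inputs $u^{(j)}[t]\sim N(0,I)$. The Markov parameters $M_t=CA^tB$ have the unbiased estimates
\begin{equation}
\hat M_t=\frac1d\sum_{j=1}^d y^{(j)}[t+1]\,u^{(j)}[0]^\top,\qquad 0\leq t<T.
\end{equation}
The entry $(A^t)_{yx}$ vanishes for $t<\delta(x,y)$. At $t=\delta(x,y)$ it equals the \emph{gain}
\begin{equation}\label{gain}
g(x,y)=\sum_{\text{geodesics }\pi\text{ from }x\text{ to }y}\ \ \prod_{(u\to v)\in\pi}A_{vu}.
\end{equation}
Thus, barring cancellations, the Markov parameters reveal the distance and the gain from each actuator to each sensor. If $z$ lies on every geodesic from $x$ to $y$, then $g(x,y)=g(x,z)g(z,y)$. We will detect the hidden states through this factorization.

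\section{Main Results}
Let $c_0=150000$, and let $h_1,h_2$ be the smallest positive integers such that
\begin{equation}\label{depth}
L_1:=\frac{\kappa_{h_1}m}{n}\geq c_0\log n,\qquad L_2:=\frac{\kappa_{h_2}p}{n}\geq c_0\log n .
\end{equation}
A typical vertex has about $L_1$ actuators $h_1$ steps upstream and about $L_2$ sensors $h_2$ steps downstream. With $\phi$ as in Assumption~\ref{weights} below, set
\begin{equation}
\ell=h_1+h_2,\qquad T=\ell+3,\qquad \gamma=n^{-10}(8\phi)^{-2\ell-2}.
\end{equation}
Note that $\ell=O(\log n)$ and $\gamma\geq n^{-O(1)}$.

A quartet of vertices $(x,x';y,y')$ is \emph{balanced} if $\delta(x,y)+\delta(x',y')=\delta(x,y')+\delta(x',y)$ and all four distances are at most $\ell+1$. It is \emph{singular} if it is balanced and
\begin{equation}
\Delta(x,x';y,y'):=g(x,y)g(x',y')-g(x,y')g(x',y)=0 .
\end{equation}
Below, $i,i',j$ denote actuators and $o,o'$ denote sensors. Two pairs $(i,o)$ and $(i,o')$ are \emph{input-linked} if there are more than $L_1/4$ actuators $i'$ such that $\delta(i',o)=\delta(i,o)$ and $(i,i';o,o')$ is singular. Two pairs $(i,o)$ and $(i',o)$ are \emph{output-linked} if there are more than $L_2/4$ sensors $o'$ such that $\delta(i,o')=\delta(i,o)$ and $(i,i';o,o')$ is singular. The estimator is given $n$, $k$, $q$, and $\phi$, and proceeds as follows.

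\vspace{2mm}\hrule\vspace{2mm}
{\bf Quartet-counting estimator:}
\begin{itemize}
\item \textit{Step 1 (distances and gains):} Estimate $\delta(i,o)$ by the smallest $t\leq\ell+1$ with $|(\hat M_t)_{oi}|>\gamma/2$, if there is one, and let $\hat g(i,o)$ be that entry. Declare a balanced quartet $(i,i';o,o')$ singular if its determinant, computed from $\hat g$, has absolute value less than $\gamma/2$. The remaining steps use these decisions.
\item \textit{Step 2 (vertices):} Partition the pairs $(i,o)$ with $\delta(i,o)=\ell$ into \emph{classes}, the connected components under the two kinds of links. The vertices of $\hat G$ are the classes with more than $L_1L_2/2$ pairs.
\item \textit{Step 3 (arcs):} Draw an arc from a vertex $\cK$ to a vertex $\cK'$ if some pair at distance $\ell+1$ is input-linked to a pair in $\cK$ and output-linked to a pair in $\cK'$. Call this pair a \emph{witness} of the arc.
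\item \textit{Step 4 (actuators and sensors):} Place actuator $j$ at the vertex $\cK$ if, for some $i$, the set $\cR=\{o:(i,o)\in\cK\}$ has more than $L_2/4$ elements, $\delta(j,o)=h_2$ for all $o\in\cR$, and $(i,j;o,o')$ is singular for all $o,o'\in\cR$. Place the sensors by the same rule, with the roles of actuators and sensors, and of the indices $1$ and $2$, exchanged.
\item \textit{Step 5 (weights):} For each vertex $v$ of $\hat G$, choose a pair $(i_v,o_v)$ in its class. If $v$ is a sensor, set $\alpha_v(i_v)=\hat g(i_v,v)$. If $v$ is an actuator but not a sensor, set $\beta_v(o_v)=\hat g(v,o_v)$. If $v$ is hidden, set $\alpha_v(i_v)=1$. The pairs of the class are the edges of a connected bipartite graph. Solve $\alpha_v(i)\beta_v(o)=\hat g(i,o)$ along a spanning tree of that graph. For each arc $u\to v$, choose a witness $(i,o)$ and set $\hat A_{vu}=\hat g(i,o)/(\alpha_u(i)\beta_v(o))$.
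\item \textit{Step 6 (diagonal):} Let $\hat A_0$ be the matrix of these weights, with zero diagonal. For each pair $(i,o)$ joined in $\hat G$ by a unique geodesic $\pi$, of length $r\in\{\ell,\ell+1\}$, form the equation
\begin{equation}\label{diag}
\sum_{z\in\pi}\hat A_{zz}=\frac{(\hat M_{r+1})_{oi}-(\hat A_0^{r+1})_{oi}}{\hat g(i,o)} .
\end{equation}
Solve these equations in the least-squares sense.
\end{itemize}
\hrule\vspace{2mm}

The estimator takes a number of arithmetic operations that is polynomial in $n$ and $d$. Its analysis uses the following condition on the weights.

\begin{assumption}\label{weights}
{\rm There are constants $a_{\max},\phi\geq1$ such that, conditionally on $G$, $\cI$, and $\cO$:
\begin{itemize}
\item[A1.] (Bounded entries): $\|A\|_\infty\leq a_{\max}$.
\item[A2.] (Bounded densities): The pairs $(A_{uv},A_{vu})$, $u<v$, are independent, and the weight of each arc has a density bounded by $\phi$.
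\end{itemize}}
\end{assumption}

Assumption~\ref{weights} holds when arbitrary bounded weights are perturbed by independent uniform variables of any fixed width. It allows symmetric weights. The diagonal may be any bounded function of the weights, so consensus networks are included. The system may be unstable.

\begin{theorem}[random networks]\label{main}
Fix $k\geq10$. There are constants $c_1,c_2$ for which the following holds. Let $\cI$ and $\cO$ be fixed sets with
\begin{equation}\label{ports}
mp\geq c_1n\log^6n .
\end{equation}
Let $G$ be a uniformly random $k$-regular graph in either model, and suppose that Assumption~\ref{weights} holds. For every $\varepsilon\in(0,1)$, the quartet-counting estimator achieves $\varepsilon$-recovery with probability $1-o(1)$ from $d\geq n^{c_2}/\varepsilon^2$ trajectories of length $T=O(\log n)$.
\end{theorem}

Theorem~\ref{main} covers the whole range from $m=p=\tilde O(\sqrt n)$ to $p=n$ and $m=O(\log^6n)$. It follows from a statement about fixed graphs, which we give next. Suppose that at each vertex some of the incident edges are declared \emph{blocked at that vertex}. A \emph{core} is a route of one of two kinds:
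\begin{itemize}
\item a route $(a,v,b)$, neither of whose edges is blocked at $v$;
\item a route $(a,u,v,b)$ whose first edge is not blocked at $u$ and whose last edge is not blocked at $v$.
\end{itemize}
An \emph{extension} of a core is a route obtained by adding $h_1-1$ arcs before it and $h_2-1$ arcs after it. It has length $\ell$ or $\ell+1$. A route is \emph{defective} if it is not the unique geodesic between its ends.

\begin{assumption}\label{graph}
{\rm Let $\eta=1/(300k^2)$.
\begin{itemize}
\item[B1.] (Few shortcuts): One can block at most two edges at each vertex so that, for every core, at most a fraction $\eta^2$ of the extensions are defective.
\item[B2.] (Connectivity): The bipartite graph that has two copies $v^-,v^+$ of each vertex, and an edge $u^-v^+$ for each arc $u\to v$, is connected.
\end{itemize}}
\end{assumption}

The blocked edges accommodate the few short cycles of a random graph. In the undirected model, B2 says that $G$ is connected and not bipartite.

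\begin{theorem}[fixed networks]\label{fixed}
Fix $k\geq10$, and let $G$ be any $k$-regular graph that satisfies Assumption~\ref{graph} with the depths in~\eqref{depth}. Let $\cI$ and $\cO$ be uniformly distributed sets of sizes $m$ and $p$, possibly dependent on each other, and suppose that Assumption~\ref{weights} holds. For every $\varepsilon\in(0,1)$, the quartet-counting estimator achieves $\varepsilon$-recovery with probability $1-O(1/n)$ from $d\geq n^{c_2}/\varepsilon^2$ trajectories.
\end{theorem}

\begin{remark}
Suppose that $\|A\|_2\leq\rho<1$. The first $h$ terms of the Gramian $\sum_{t\geq0}A^tBB^\top(A^t)^\top$ sum to a matrix of rank at most $mh$, and the remainder has norm at most $\rho^{2h}/(1-\rho^2)$. For $m=O(\sqrt n\log^3n)$, half of its eigenvalues are therefore at most $\exp(-\Omega(\sqrt n/\log^3n))$, while the largest is at least one. Theorem~\ref{main} thus recovers systems in which half of the state space is practically unreachable. Guarantees that scale with the condition number of this Gramian are superpolynomial in this regime.
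\end{remark}

The next corollary connects Theorem~\ref{main} to the question raised in~\cite{FS}.

\begin{corollary}[sparsest realization]\label{sparsest}
In the setting of Theorem~\ref{main}, suppose that $\cI\cap\cO=\emptyset$ and that, given $G$, the matrix $A$ has a fixed support on which its entries have a joint density. With probability $1-o(1)$, every realization $(A',B',C')$ of $C(zI-A)^{-1}B$, of any order, satisfies
\begin{equation}
\nnz(A')+\nnz(B')+\nnz(C')\geq\nnz(A)+\nnz(B)+\nnz(C).
\end{equation}
\end{corollary}
\begin{proof}
Work on the events of Lemmas~\ref{singular}, \ref{sampling}, and~\ref{random} below. By B2 and regularity, $G$ is strongly connected, and every set $S$ of vertices has at least $|S|$ in-neighbors and at least $|S|$ out-neighbors. By Lin's theorem~\cite{Lin}, almost every system with such a pattern is controllable and observable from any one state. Hence, almost surely, every realization has at least $n$ states.

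Let $\tau$ be the transcendence degree over $\mathbb Q$ of the field generated by the Markov parameters. By Lemma~\ref{error} with $\xi=0$, the estimator applied to the exact Markov parameters returns $D^{-1}AD$, so the entries of this matrix lie in that field. Adjoining the $n-m-p$ hidden entries of $D$ yields the nonzero entries of $A$, which are almost surely algebraically independent. Therefore $\tau\geq\nnz(A)+m+p-n$.

Now take a realization with $N'$ nonzero entries. View these entries as the edges of an undirected graph on the states and one root, which stands for all inputs and outputs. States that are not connected to the root do not affect the Markov parameters, so at least $n$ states are connected to it. Rescaling these states along a spanning tree makes at least $n$ nonzero entries equal to one. Thus $\tau\leq N'-n$, and $N'\geq\nnz(A)+m+p$.
\end{proof}

It remains to ask whether far fewer sensors and actuators could suffice. Consider any procedure that runs the system for finitely many steps, and chooses its inputs and its resets to $x=0$ based on past data and its own randomness. Say that it has \emph{energy} $E\geq1$ if the expected sum of $\|u[t]\|_2^2$ over the whole experiment is at most $E$ for every system under consideration. With $d=\lceil n^{c_2}/\varepsilon^2\rceil$ and fixed $\varepsilon$, our estimator has polynomial energy $dTm$.

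\begin{theorem}[lower bound]\label{lower}
Fix $k\geq10$, $\rho<1$, $\sigma_\nu>0$, and $\sigma_w=0$. Let $G$ be a uniformly random $k$-regular graph in either model, with any placement of the actuators and sensors and any weights such that $\|A\|_2\leq\rho$. If a procedure with energy $E$ returns a graph isomorphic to $G$ with probability at least $1/2$, then
\begin{equation}\label{lb}
\log(nE)=\Omega\left(\sqrt{\frac{n\log n}{mp}}\right).
\end{equation}
\end{theorem}
\begin{proof}
Let $\omega=\min\{1,\sigma_\nu/(2\sqrt E)\}$. Choose a positive integer $h=O(\log(nE))$ with $2\rho^h/(1-\rho)\leq\omega/2$. Divide $[-1,1]$ into $O(hn/\omega)$ intervals of length at most $\omega/(2hn)$. Group the systems into cells according to the intervals that contain the entries of $M_0,\dots,M_{h-1}$. The number of cells is $N=\exp(O(mp\log^2(nE)))$, and two systems in one cell satisfy $\sum_t\|M_t-M_t'\|_2\leq\omega$.

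Given the past, each output is Gaussian with covariance $\sigma_\nu^2I$, and its mean is the convolution of the Markov parameters with the inputs since the last reset. By the chain rule and Young's convolution inequality, the Kullback--Leibler divergence between the experiments on two systems in one cell is at most $\omega^2E/(2\sigma_\nu^2)\leq1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

There are at least $n^{kn/2}e^{-O(n)}$ labeled $k$-regular graphs in either model, as follows from the configuration model recalled in Section~\ref{secrandom}. An isomorphism class contains at most $n!$ of them. For large $n$, a guess that is independent of $G$ is thus correct with probability at most $n^{-n}$. Fix one representative system in each cell. The output of the procedure on a representative is such a guess, so the success probability is at most $1/4+Nn^{-n}$. Hence $N\geq n^n/4$, which is~\eqref{lb}.
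\end{proof}

By~\eqref{lb}, the energy is superpolynomial when $mp=o(n/\log n)$, and is at least $\exp(n^{a/2})$ for large $n$ when $mp\leq n^{1-a}$ with $a>0$ fixed. With polynomially bounded input power, the same conclusions hold for the number of samples. Theorems~\ref{main} and~\ref{lower} apply simultaneously when, for example, $\sigma_w=0$, $\sigma_\nu>0$, and the nonzero entries of $A$ are independent and uniform on $[-\frac1{2k+2},\frac1{2k+2}]$.

\section{Proofs}
We first prove Theorem~\ref{fixed} and then deduce Theorem~\ref{main}. The first four lemmas deal with the randomness of the weights, of the noise, and of the placement.

\begin{lemma}\label{smallball}
Let $f$ be a nonzero polynomial with integer coefficients and total degree at most $r$ that has degree at most one in each variable. If the variables are independent with densities bounded by $\phi\geq1$, then $\mathbb P(|f|\leq\gamma)\leq(8\phi)^{r/2}\gamma^{1/2}$.
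\end{lemma}
\begin{proof}
By Markov's inequality, it is enough to show that $\mathbb E|f|^{-1/2}\leq(8\phi)^{r/2}$. This is clear when $f$ is constant. Otherwise $f=Xf_1+f_0$, where $f_0$ and $f_1$ do not involve the variable $X$, and $f_1\neq0$ has degree at most $r-1$. For every real $b$,
\[
\mathbb E|X+b|^{-1/2}\leq\int_{-1/(2\phi)}^{1/(2\phi)}\phi|s|^{-1/2}\,ds=(8\phi)^{1/2}.
\]
Conditioning on the other variables gives $\mathbb E|f|^{-1/2}\leq(8\phi)^{1/2}\,\mathbb E|f_1|^{-1/2}$. Induction on $r$ completes the proof.
\end{proof}

A \emph{bottleneck} of $(x,x';y,y')$ is a vertex that lies on every geodesic from $x$ or $x'$ to $y$ or $y'$.

\begin{lemma}[singular quartets]\label{singular}
Under Assumption~\ref{weights}, the following hold with probability at least $1-2/n$:
\begin{itemize}
\item $|g(x,y)|\geq\gamma$ whenever $\delta(x,y)\leq\ell+1$.
\item Every balanced quartet with a bottleneck has $\Delta=0$, and every balanced quartet without one has $|\Delta|\geq\gamma$.
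\end{itemize}
\end{lemma}
\begin{proof}
If there is a bottleneck, all four gains factor through it, and $\Delta=0$. Consider a balanced quartet without a bottleneck, so that $x\neq x'$ and $y\neq y'$. Let $H$ be the union of the geodesics of its four pairs. Put
\[
c=\delta(x,y)-\delta(x',y)=\delta(x,y')-\delta(x',y'),\qquad \lambda(z)=\min\{\delta(x,z),\,c+\delta(x',z)\}.
\]
The function $\lambda$ increases by at most one along any arc. Since $\lambda(x)\leq0$ and $\lambda(y)=\delta(x,y)$, we have $\lambda(x)=0$, and $\lambda$ increases by exactly one along each arc of a geodesic from $x$ to $y$. The same reasoning applies to the other three pairs and gives $\lambda(x')=c$. Consequently $H$ is acyclic, and every path in $H$ from $\{x,x'\}$ to $\{y,y'\}$ is a geodesic.

By the Lindstr\"om--Gessel--Viennot lemma~\cite{Lind,GV}, $\Delta$ is the signed sum, over pairs of vertex-disjoint paths in $H$ from $\{x,x'\}$ to $\{y,y'\}$, of the products of their weights. Such a pair exists by Menger's theorem, because no single vertex meets all of these paths. Different pairs have different sets of arcs. Thus $\Delta$ is a polynomial as in Lemma~\ref{smallball}, with $r=2\ell+2$. Its variables are independent because $H$ contains no two opposite arcs. By~\eqref{gain}, each gain in the statement is also such a polynomial. Each of these at most $2n^4$ polynomials is smaller than $\gamma$ in absolute value with probability at most $n^{-5}$.
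\end{proof}

Define $\Lambda=((k+1)a_{\max})^{\ell+2}=n^{O(1)}$. The absolute row and column sums of $A$ are at most $(k+1)a_{\max}$, so $\|A^t\|_2\leq\Lambda$ for $t\leq\ell+2$.

\begin{lemma}[Markov parameters]\label{markov}
There is a constant $c_3$ such that, for any $A$ satisfying A1 and any $\xi>0$, the bound
\begin{equation}\label{acc}
\max_{t\leq\ell+2}\|\hat M_t-M_t\|_\infty\leq\xi
\end{equation}
holds with probability at least $1-1/n$ when $d\geq n^{c_3}/\xi^2$.
\end{lemma}
\begin{proof}
The variables $y_o[t+1]$ and $u_i[0]$ are centered and jointly Gaussian, with covariance $(M_t)_{oi}$. The first has variance at most $V=T\Lambda^2(1+\sigma_w^2)+\sigma_\nu^2$, and the second has variance one. Their product therefore has variance at most $2V$. By Chebyshev's inequality and a union bound, \eqref{acc} fails with probability at most $2n^2TV/(d\xi^2)$.
\end{proof}

Next, suppose that B1 holds. An \emph{in-arm} of $v$ is a route of length $h_1$ that ends at $v$ with an edge not blocked at $v$. An \emph{out-arm} of $v$ is a route of length $h_2$ that starts at $v$ with such an edge. The in-arms with a given last arc form a \emph{bundle} of size $\kappa_{h_1}/k$, and the out-arms with a given first arc form a bundle of size $\kappa_{h_2}/k$. An extension of a core is specified by one arm from each of two bundles.

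Call an in-arm \emph{good} if, for every core that begins with its last arc, at most a fraction $\eta$ of the extensions that begin with this arm are defective. Define good out-arms symmetrically. A good arm is part of a unique geodesic, so it is itself a unique geodesic and is determined by its ends. Let $X_v$ be the set of starting vertices of the good in-arms of $v$, and $Y_v$ the set of final vertices of its good out-arms. We use two relations:
\begin{itemize}
\item For $x\in X_v$ and $y\in Y_v$, write $x\sim_vy$ if the two arms form the unique geodesic from $x$ to $y$.
\item For an arc $e=(u\to v)$, $x\in X_u$, and $y\in Y_v$, write $x\sim_ey$ if the two arms joined by $e$ form the unique geodesic from $x$ to $y$.
\end{itemize}
A \emph{partner set in $X_v$} is a nonempty set of the form $\{x:x\sim_vy\}$ or $\{x:x\sim_ey\}$, where $e$ leaves $v$. Partner sets in $Y_v$ are defined symmetrically. The \emph{mirror image} of a statement is obtained by reversing all arcs and exchanging actuators with sensors, $X$ with $Y$, and the indices $1$ and $2$.

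\begin{lemma}[placement]\label{sampling}
Suppose that $k\geq10$, B1 holds, and $\cI,\cO$ are uniformly distributed. With probability $1-O(n^{-2})$, the following statements and their mirror images hold for all $v$:
\begin{itemize}
\item[(a)] The number of actuators $i$ with $\delta(i,v)=s$ is less than $L_1/4$ for each $s<h_1$, and is at most $1.01L_1$ for $s=h_1$.
\item[(b)] $X_v$ contains at least $0.78L_1$ actuators. Each partner set in $X_v$ contains at least $0.68L_1$ actuators, and any two of them have at least $0.37L_1$ actuators in common.
\item[(c)] For every $x\in X_v$ there is a $y$ with $x\sim_vy$. For every arc $e$ there are an actuator $i$ and a sensor $o$ with $i\sim_eo$.
\end{itemize}
\end{lemma}
\begin{proof}
An arc begins at most $2k^2$ cores and ends at most $2k^2$ cores. By Markov's inequality, at most a fraction $2k^2\eta$ of each bundle is not good. Note that $2k^2\eta+\eta\leq0.01$. Since $v$ has at least $k-2$ bundles of in-arms, $0.79\kappa_{h_1}\leq|X_v|\leq\kappa_{h_1}$.

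Fix a good out-arm of $v$, or an arc leaving $v$ that continues as a route into a good out-arm of its head. At least $k-3$ bundles of in-arms of $v$ can precede it in a route. In each of them, a fraction at least $0.99$ of the arms are good and give a unique geodesic. Hence all the relations are nonempty, every element of $Y_v$ has a $\sim_v$-partner, and each partner set in $X_v$ has size at least $0.69\kappa_{h_1}$. Two partner sets in $X_v$ therefore share at least $0.38\kappa_{h_1}$ vertices. Moreover, $\{x:\delta(x,v)=s\}$ has size at most $\kappa_{h_1}/9$ for $s<h_1$, and at most $\kappa_{h_1}$ for $s=h_1$.

We have listed $O(n^3)$ sets $U$, none of which depends on $\cI$ or $\cO$, and each has size at most $\kappa_{h_1}$. The Chernoff bound for the hypergeometric distribution~\cite[Theorem 2.10]{JLR} gives
\[
\mathbb P\Big(\big||U\cap\cI|-|U|m/n\big|>0.01L_1\Big)\leq2\exp(-10^{-4}L_1/3)\leq2n^{-5}.
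\]
A union bound proves (a) and (b), and the mirror images follow in the same way. Finally, since $\sim_e$ is nonempty, (b) provides an actuator that has a $\sim_e$-partner, and the mirror image of (b) provides a sensor among its partners.
\end{proof}

The next two lemmas are deterministic. In both, we suppose that Assumption~\ref{graph}, condition A1, and the conclusions of Lemmas~\ref{singular} and~\ref{sampling} hold.

\begin{lemma}[exact structure]\label{structure}
If~\eqref{acc} holds with $\xi\leq\gamma/(20\Lambda)$, then the vertices of $\hat G$ are $n$ distinct classes $\cK_v$, one for each vertex $v$ of $G$. Under this correspondence, $\hat G=G$ and all actuators and sensors are placed correctly. Moreover,
\begin{subequations}
\begin{align}
g(i,o)&=g(i,v)\,g(v,o)&&\text{for every }(i,o)\in\cK_v,\label{facv}\\
g(i,o)&=g(i,u)\,A_{vu}\,g(v,o)&&\text{for every witness }(i,o)\text{ of }u\to v.\label{face}
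\end{align}
\end{subequations}
\end{lemma}

\begin{lemma}[parameter error]\label{error}
There is a constant $c_4$ such that, if~\eqref{acc} holds with $0\leq\xi\leq n^{-c_4}$, then the estimator achieves $(n^{c_4}\xi)$-recovery.
\end{lemma}

The last ingredient concerns random graphs.

\begin{lemma}[random graphs]\label{random}
Fix $k\geq10$. There is a constant $c_5>0$ such that, if $q^\ell\leq c_5n/\log^4n$, then a uniformly random $k$-regular graph in either model satisfies Assumption~\ref{graph} with probability $1-o(1)$. The blocked edges can be chosen by a rule that is invariant under relabeling.
\end{lemma}

\subsection{Proof of Lemma~\ref{structure}:}
By Lemma~\ref{singular}, Step 1 finds every distance $\delta(i,o)\leq\ell+1$ and reports no others. Each determinant is computed with error at most $4\Lambda\xi+2\xi^2<\gamma/2$. Thus all decisions in Step 1 are correct, and a balanced quartet is singular exactly when it has a bottleneck.

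For a pair $(i,o)$ at distance $\ell$ or $\ell+1$, let $\cP(i,o)$ be the set of vertices that occur $h_1$ steps after $i$ on some geodesic from $i$ to $o$. Let $\cQ(i,o)$ be the set of those that occur $h_2$ steps before $o$. These sets are nonempty, and they coincide when the distance is $\ell$.

\textit{Links.} We claim that input-linked pairs $(i,o)$ and $(i,o')$ have the same set $\cP$. Among the vertices that lie on all geodesics from $i$ to $o$ and from $i$ to $o'$, let $z^*$ be the farthest from $i$, and put $s=\delta(i,z^*)$. Let $i'$ be an actuator counted in the definition of the link, and let $z$ be a bottleneck of $(i,i';o,o')$. Since $\delta(i',o)=\delta(i,o)$, we have $\delta(i',z)=\delta(i,z)$. The vertex $z$ comes no later than $z^*$ on a geodesic from $i$ to $o$, so $\delta(i',z^*)\leq s$. On the other hand, $\delta(i',z^*)\geq\delta(i',o)-\delta(z^*,o)=s$.

Hence more than $L_1/4$ actuators $i'$ satisfy $\delta(i',z^*)=s$, and Lemma~\ref{sampling}(a) forces $s\geq h_1$. Both $\cP(i,o)$ and $\cP(i,o')$ are then the set of vertices at step $h_1$ of the geodesics from $i$ to $z^*$. This proves the claim. By the mirror argument, output-linked pairs have the same set $\cQ$. In particular, $\cP$ is constant on each class.

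\textit{Vertices.} Fix $v$, and suppose that $i\sim_vo$ and $i\sim_vo'$. By Lemma~\ref{sampling}(b), at least $0.37L_1$ actuators $i'$ satisfy $i'\sim_vo$ and $i'\sim_vo'$. Each of them gives a quartet with all distances equal to $\ell$ and with bottleneck $v$. So $(i,o)$ and $(i,o')$ are input-linked. Likewise, two $\sim_v$-related pairs with a common sensor are output-linked.

If $i\sim_vo$ and $i'\sim_vo'$, choose a sensor $o''$ that is related to both $i$ and $i'$. Then $(i,o),(i,o''),(i',o''),(i',o')$ is a chain of links. All $\sim_v$-related pairs therefore lie in one class $\cK_v$, and
\[
|\cK_v|\geq0.78\cdot0.68\,L_1L_2>0.53\,L_1L_2 .
\]
On this class $\cP=\{v\}$. This shows that the classes $\cK_v$ are distinct, and it gives~\eqref{facv}.

Let $\cK$ be any other class, and let $v$ belong to its set $\cP$. Both $\cK$ and $\cK_v$ consist of pairs with $\delta(i,v)=h_1$ and $\delta(v,o)=h_2$. There are at most $1.01^2L_1L_2$ such pairs, so $|\cK|<L_1L_2/2$. Step 2 thus keeps exactly the classes $\cK_v$.

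\textit{Arcs.} Suppose that $(i,o)$ witnesses an arc from $\cK_u$ to $\cK_v$. Then $\cP(i,o)=\{u\}$ and $\cQ(i,o)=\{v\}$. Every geodesic from $i$ to $o$ visits $u$ at step $h_1$ and $v$ at step $h_1+1$. Hence $u\to v$ is an arc of $G$, and~\eqref{face} holds.

Conversely, let $e=(u\to v)$ be an arc of $G$. By Lemma~\ref{sampling}, we can choose an actuator $i$ and sensors $o,o'$ with $i\sim_eo$ and $i\sim_uo'$. At least $0.37L_1$ actuators $i'$ satisfy $i'\sim_eo$ and $i'\sim_uo'$. Each of them has $\delta(i',o)=\delta(i,o)$ and gives a balanced quartet with bottleneck $u$. Hence $(i,o)$ is input-linked to $(i,o')\in\cK_u$. By the mirror argument, it is output-linked to a pair in $\cK_v$.

\textit{Actuators and sensors.} If $v$ is an actuator, the test in Step 4 succeeds for $j=v$, $\cK=\cK_v$, and any actuator $i\in X_v$. Indeed, $|\cR|\geq0.68L_2$, and $v$ is a bottleneck of all the quartets involved.

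Conversely, suppose that the test succeeds at $\cK_v$ for some $j\neq v$. For $o,o'\in\cR$, equation~\eqref{facv} gives $\Delta(i,j;o,o')=g(i,v)\Delta(v,j;o,o')$. Thus $(v,j;o,o')$ is singular and has a bottleneck $z$. Since $\delta(v,z)=h_2-\delta(z,o)=\delta(j,z)$ and $j\neq v$, we have $z\neq v$.

For $y\neq v$, let $b(y)$ be the first vertex after $v$ that lies on all geodesics from $v$ to $y$. The bottleneck $z$ shows that $b(o)=b(z)=b(o')$. So $b$ takes a single value on $\cR$, and all sensors in $\cR$ are at the same distance, smaller than $h_2$, from that vertex. This contradicts the mirror image of Lemma~\ref{sampling}(a). The sensors are handled by the mirror argument.\qed

\subsection{Proof of Lemma~\ref{error}:}
For $c_4$ large, Lemma~\ref{structure} applies. Set $D_{vv}=g(i_v,v)$ for hidden $v$, and $D_{vv}=1$ otherwise.

\textit{Off-diagonal entries.} Suppose first that $\hat g=g$. By~\eqref{facv}, Step 5 gives $\alpha_v(i)=g(i,v)/D_{vv}$ and $\beta_v(o)=D_{vv}\,g(v,o)$. By~\eqref{face}, it then gives $\hat A_{vu}=A_{vu}D_{uu}/D_{vv}$.

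In general, $\hat A_{vu}$ is a product of at most $4n+1$ estimated gains or their reciprocals. Each estimated gain has relative error at most $\xi/\gamma$. For $n\xi/\gamma\leq1/20$, it follows that
\begin{equation}\label{rel}
|(D\hat AD^{-1})_{vu}-A_{vu}|\leq\zeta|A_{vu}|\quad(u\neq v),\qquad\zeta=20n\xi/\gamma .
\end{equation}

\textit{Diagonal entries.} Let $A_0$ be the off-diagonal part of $A$. Suppose that $\pi$ is the unique geodesic from $i$ to $o$, and that it has length $r$. A term in the expansion of $(A^{r+1})_{oi}$ either has no diagonal factor, or follows $\pi$ and has exactly one. Hence
\[
(M_{r+1})_{oi}=(A_0^{r+1})_{oi}+g(i,o)\sum_{z\in\pi}A_{zz}.
\]
Since $D_{ii}=D_{oo}=1$, inequality~\eqref{rel} shows that $(\hat A_0^{r+1})_{oi}$ differs from $(A_0^{r+1})_{oi}$ by at most $\Lambda((1+\zeta)^{\ell+2}-1)$. The true diagonal therefore satisfies each equation~\eqref{diag} up to an error $\omega_0=n^{O(1)}\xi$.

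Put $f(z)=\hat A_{zz}-A_{zz}$. The vector of sums $\sum_{z\in\pi}f(z)$ is an orthogonal projection of the vector of errors, which has at most $n^2$ entries. Each of these sums is thus at most $\omega=n\omega_0$ in absolute value.

For an actuator $i\in X_v$, let $\psi_v^-(i)$ be the sum of $f$ over its in-arm. For a sensor $o\in Y_v$, let $\psi_v^+(o)$ be the sum of $f$ over its out-arm. Both sums include $v$. Then
\begin{subequations}
\begin{align}
|\psi_v^-(i)+\psi_v^+(o)-f(v)|&\leq\omega&&\text{if }i\sim_vo,\label{sumv}\\
|\psi_u^-(i)+\psi_v^+(o)|&\leq\omega&&\text{if }i\sim_eo\text{ and }e=(u\to v).\label{sume}
\end{align}
\end{subequations}
Any two actuators in $X_v$ are $\sim_v$-related to a common sensor. By~\eqref{sumv}, the values of $\psi_v^-$ differ by at most $2\omega$, and the same holds for $\psi_v^+$.

For each $v$, fix one actuator and one sensor with $i\sim_vo$, and put $a_v=\psi_v^-(i)$ and $b_v=\psi_v^+(o)$. By~\eqref{sume} and Lemma~\ref{sampling}(c), we have $|a_u+b_v|\leq5\omega$ for every arc $u\to v$. By B2, there is a path from $v^-$ to $v^+$ with at most $2n-1$ edges. Its length is odd, and the alternating sum along it gives $|a_v+b_v|\leq5(2n-1)\omega$. Now~\eqref{sumv} yields $|f(v)|\leq10n\omega=n^{O(1)}\xi$. Together with~\eqref{rel}, this proves the lemma.\qed

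\subsection{Proof of Lemma~\ref{random}:}\label{secrandom}
We use the configuration model. In the undirected case, each vertex has $k$ stubs, and all stubs are paired uniformly at random. In the directed case, each vertex has $k$ out-stubs and $k$ in-stubs, and out-stubs are paired with in-stubs uniformly at random. The result is \emph{simple} if it has no loop and no repeated arc. This event has probability bounded away from zero, and conditionally on it the graph is uniform~\cite[Chapter 9]{JLR},~\cite{CF}. It is thus enough to show that the probability of being simple and violating Assumption~\ref{graph} is $o(1)$.

In this proof, cycles, balls, and non-backtracking walks refer to the underlying undirected multigraph. Given that polylogarithmically many specified pairs are present, any further pair is present with probability at most $(1+n^{-1/2})/(nk)$. In particular, a newly revealed edge ends in a given set of $f$ vertices with probability at most $2f/n$.

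\textit{Step 1 (blocked edges):} Let $r_0=\lceil4\log_q\log n\rceil$ and $R=5r_0+2$. Let $\mathcal T$ be the event that every ball of radius $R$ induces a graph with at most one cycle. The following standard argument (see, e.g.,~\cite{LS}) shows that $\mathbb P(\mathcal T)=1-o(1)$. Exploring a ball reveals at most $(2k)^{R+2}=(\log n)^{O(1)}$ edges. For two cycles to appear, two of these edges must end at vertices already seen. This has probability $(\log n)^{O(1)}/n^2$, and there are $n$ balls.

Block an edge at $v$ if it is the first edge of a non-backtracking walk from $v$, of length at most $R$, that visits some vertex twice. On $\mathcal T$, such a walk begins with a path to the only cycle of the ball and continues around that cycle. There are two possible first edges if $v$ is on the cycle, and one otherwise. Hence at most two edges are blocked at $v$. In Steps 2 and 3, assume that the graph is simple and that $\mathcal T$ holds.

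\textit{Step 2 (a defect creates a cycle that reaches far from the core):} The \emph{middle} of an extension runs from $r_0$ steps before the first inner vertex of the core to $r_0$ steps after the last one, truncated at the ends of the extension. All other positions are \emph{remote}.

Let $\pi$ be a defective extension, and let $\pi'$ be a shortest defective subroute of it, say from $x$ to $y$. Then $\pi'$ has length at least two, and its proper subroutes are unique geodesics. Let $\pi''\neq\pi'$ be a geodesic from $x$ to $y$. If $\pi''$ passed through an inner vertex of $\pi'$, it would agree with $\pi'$ both before and after that vertex, which is impossible. Hence $Z=\pi'\cup\pi''$ is a cycle, and it is at most twice as long as $\pi'$.

We claim that $\pi'$ includes a remote position. Otherwise $Z$ has length at most $4r_0+2$. Since $\pi'$ has at least two arcs, one of them lies before the first inner vertex of the core or after the last one. By symmetry, suppose that it lies after the last inner vertex $v$. Walk from $v$ along $\pi$ through that arc, and continue around $Z$. This non-backtracking walk repeats a vertex within $R$ steps. The last edge of the core is then blocked at $v$, a contradiction.

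\textit{Step 3 (remote vertices are spread out):} In a graph with at most one cycle, a non-backtracking walk is determined by its ends, its length, and whether and in which direction it runs along the cycle. So at most three routes of length $r_0$ lead from one given vertex to another.

Take a uniformly random extension of a core and a remote position. Condition on all but the last $r_0$ steps from the core to that position. The remaining steps form one of $q^{r_0}$ equally likely routes, so the position is occupied by any given vertex with probability at most $3/\log^4n$. Put
\[
J=\lceil\log n\rceil,\qquad f=2J(\ell+2)=O(\log^2n).
\]
For every set of at most $f$ vertices, the fraction of extensions that have a remote vertex in the set is at most $3(\ell+2)f/\log^4n$. This is below $\eta^2/2$ for large $n$.

\textit{Step 4 (counting):} A route of length two or three is specified by its first inner vertex and a bounded number of choices of stubs. Fix one of these $O(n)$ specifications. Its extensions correspond to $W=q^{\ell-2}$ words of further choices.

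Let $F_0$ consist of the specified vertex. A \emph{certificate} is a sequence of $J$ moves. In move $j$, we choose a word and add its extension to $F_{j-1}$, obtaining $F_j'$. If $F_j'$ has a cycle that is not in $F_{j-1}$, we set $F_j=F_j'$. Otherwise we must also choose an \emph{ear} and add it to $F_j'$ to obtain $F_j$. Here an ear is a route of length between $1$ and $\ell+1$ with both ends in $F_j'$, whose edges and inner vertices are distinct and lie outside $F_j'$. All these graphs have at most $f$ vertices.

Condition on the pairs of $F_{j-1}$ being present, and fix a word. Its extension creates a new cycle only if a newly revealed edge ends at a vertex already seen. This has probability at most $2(\ell+1)f/n$. Next, condition on $F_j'$. An ear of length $r$ is specified by its two end stubs, and by a vertex, an entering stub, and a leaving stub at each inner position. The expected number of ears is therefore at most
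\[
\sum_{r=1}^{\ell+1}(kf)^2(nkq)^{r-1}\left(\frac{1+n^{-1/2}}{nk}\right)^r\leq\frac{4kf^2q^\ell}{n}.
\]
A partial certificate occurs exactly when its pairs are present. By induction on the number of moves, the expected number of certificates is at most $(W\theta)^J$, where
\[
\theta=\frac{2(\ell+1)f+4kf^2q^\ell}{n}.
\]

Now suppose that the graph is simple, $\mathcal T$ holds, and the specified route is a core with more than $\eta^2W$ defective extensions. By Step 3, after any $j-1$ moves, at least $\eta^2W/2$ defective extensions have no remote vertex in $F_{j-1}$. For each of them, the cycle $Z$ of Step 2 is not contained in $F_{j-1}$. Either $Z\subseteq F_j'$, or the geodesic $\pi''$ has an edge outside $F_j'$ and so contains an ear. In both cases move $j$ can be completed.

There are thus at least $(\eta^2W/2)^J$ certificates. By Markov's inequality, this has probability at most $(2\theta/\eta^2)^J$, which is at most $n^{-2}$ when $c_5$ is small enough. A union bound over the specifications proves B1.

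\textit{Step 5 (connectivity):} Each component of a regular bipartite graph has equally many vertices on both sides. If B2 fails, there are therefore sets $U,U'$ of the same size $s$, with $1\leq s\leq n/2$, such that every arc that starts in $U$ ends in $U'$.

Reveal the partners of the unpaired stubs of $U$ (out-stubs in the directed case) one at a time. This takes at least $sk/2\geq5s$ steps. If the first $j<5s$ steps end in $U'$, the next one does so with probability at most $(sk-j)/(nk-2j-1)\leq(1+O(1/n))s/n$. Hence B2 fails with probability at most
\[
\sum_{1\leq s\leq n/2}\binom ns^2\left((1+o(1))\frac sn\right)^{5s}\leq\sum_{1\leq s\leq n/2}\left((e^2+o(1))\frac{s^3}{n^3}\right)^s .
\]
Each term tends to zero for fixed $s$. Since $e^2<8$, the terms are dominated by a convergent geometric series, and the sum is $o(1)$.\qed

\subsection{Proof of Theorem~\ref{fixed}:}
Set $\xi=\varepsilon n^{-c_4}$ and $c_2=c_3+2c_4$. The conclusions of Lemmas~\ref{singular}, \ref{markov}, and~\ref{sampling} hold simultaneously with probability $1-O(1/n)$. On this event, Lemma~\ref{error} gives $\varepsilon$-recovery.\qed

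\subsection{Proof of Theorem~\ref{main}:}
Since $h_1$ and $h_2$ are minimal, $L_1,L_2\leq qc_0\log n$. By~\eqref{ports},
\[
q^\ell\leq\kappa_{h_1}\kappa_{h_2}=\frac{n^2L_1L_2}{mp}\leq\frac{q^2c_0^2}{c_1}\cdot\frac{n}{\log^4n}.
\]
With $c_1=q^2c_0^2/c_5$, Lemma~\ref{random} shows that Assumption~\ref{graph} holds with probability $1-o(1)$.

Assumption~\ref{graph} and the conclusion of Lemma~\ref{sampling} depend only on the isomorphism class of $(G,\cI,\cO)$, and the law of $G$ is invariant under relabeling. Their joint probability is therefore unchanged if $\cI$ and $\cO$ are moved by a uniformly random permutation that is independent of $G$. By Lemma~\ref{sampling}, this probability is $1-o(1)$. Lemmas~\ref{singular} and~\ref{markov} hold conditionally on any $(G,\cI,\cO)$. Lemma~\ref{error} with $\xi=\varepsilon n^{-c_4}$ completes the proof.\qed

\section{Conclusion}
We studied the recovery of a sparse state-space model from noisy input-output data when most states are hidden. For random $k$-regular networks with fixed $k\geq10$ and independent bounded weights of bounded density, polynomial time and polynomially many trajectories suffice once $mp$ exceeds a constant times $n\log^6n$. For strictly contractive systems without process noise, polynomial input energy does not suffice when $mp=o(n/\log n)$. The results are asymptotic, and neither the constants nor the degree of the polynomial have been optimized. The estimator uses regularity to turn counts of quartets into distances, so networks with unequal degrees call for a further idea. Closing the logarithmic gap between the two bounds also remains open.

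\begin{thebibliography}{99}
\bibitem{BIM} J. Bento, M. Ibrahimi, and A. Montanari, ``Learning networks of stochastic differential equations,'' in \emph{Advances in Neural Information Processing Systems}, 2010.
\bibitem{FS} S. Fattahi and S. Sojoudi, ``Sample complexity of sparse system identification problem,'' arXiv:1803.07753, 2018.
\bibitem{FMS} S. Fattahi, N. Matni, and S. Sojoudi, ``Learning sparse dynamical systems from a single sample trajectory,'' arXiv:1904.09396, 2019.
\bibitem{OO} S. Oymak and N. Ozay, ``Non-asymptotic identification of LTI systems from a single trajectory,'' in \emph{American Control Conference}, 2019.
\bibitem{Fat} S. Fattahi, ``Learning partially observed linear dynamical systems from logarithmic number of samples,'' arXiv:2010.04015, 2020.
\bibitem{BLMY} A. Bakshi, A. Liu, A. Moitra, and M. Yau, ``A new approach to learning linear dynamical systems,'' in \emph{ACM Symposium on Theory of Computing}, 2023.
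\bibitem{SLM} S. Sun, J. Li, and Y. Mo, ``Finite sample analysis of MIMO systems identification,'' arXiv:2310.11790, 2023.
\bibitem{GW} J. Gon\c{c}alves and S. Warnick, ``Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks,'' \emph{IEEE Transactions on Automatic Control}, vol. 53, 2008.
\bibitem{HGB} J. M. Hendrickx, M. Gevers, and A. S. Bazanella, ``Identifiability of dynamical networks with partial node measurements,'' \emph{IEEE Transactions on Automatic Control}, vol. 64, 2019.
\bibitem{DL} Y. Du and J. S. Li, ``Realizations of linear systems with prescribed sparsity patterns,'' arXiv:2603.28754, 2026.
\bibitem{TDCS} S. Talukdar, D. Deka, M. Chertkov, and M. Salapaka, ``Topology learning of radial dynamical systems with latent nodes,'' arXiv:1803.02793, 2018.
\bibitem{AV} A. Anandkumar and R. Valluvan, ``Learning loopy graphical models with latent variables: Efficient methods and guarantees,'' \emph{Annals of Statistics}, vol. 41, 2013.
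\bibitem{AHK} A. Anandkumar, A. Hassidim, and J. Kelner, ``Topology discovery of sparse random graphs with few participants,'' \emph{Random Structures \& Algorithms}, vol. 43, 2013. arXiv:1102.5063.
\bibitem{Lind} B. Lindstr\"om, ``On the vector representations of induced matroids,'' \emph{Bulletin of the London Mathematical Society}, vol. 5, 1973.
\bibitem{GV} I. Gessel and G. Viennot, ``Binomial determinants, paths, and hook length formulae,'' \emph{Advances in Mathematics}, vol. 58, 1985.
\bibitem{STD} S. Sullivant, K. Talaska, and J. Draisma, ``Trek separation for Gaussian graphical models,'' \emph{Annals of Statistics}, vol. 38, 2010.
\bibitem{Lin} C.-T. Lin, ``Structural controllability,'' \emph{IEEE Transactions on Automatic Control}, vol. 19, 1974.
\bibitem{JLR} S. Janson, T. \L uczak, and A. Ruci\'nski, \emph{Random Graphs}. Wiley, 2000.
\bibitem{CF} C. Cooper and A. Frieze, ``The size of the largest strongly connected component of a random digraph with a given degree sequence,'' \emph{Combinatorics, Probability and Computing}, vol. 13, 2004.
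\bibitem{LS} E. Lubetzky and A. Sly, ``Cutoff phenomena for random walks on random regular graphs,'' \emph{Duke Mathematical Journal}, vol. 153, 2010.
\end{thebibliography}

\end{document}
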